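# Empirical likelihood minimization for heavy-tailed losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brownlees, Joly and Lugosi bounded the excess risk of the function that minimizes Catoni's mean estimate over a class of losses with bounded variance. We minimize a variance-constrained empirical likelihood bound instead. The excess risk is then at most a sub-Gaussian confidence term plus the median of a one-sided, self-normalized empirical process. This median enters with coefficient one, which no procedure can improve. Moreover, for every class and distribution, the method competes with the minimizer of every monotone mean estimator, again with coefficient one. It can be polynomially better than Catoni's estimator, trimmed means and median-of-means, however these are tuned.

## 1. Introduction

When losses have heavy tails, a few observations can dominate an average, and ranking candidates by their average loss is unreliable. Brownlees, Joly and Lugosi [3] proposed ranking them by a robust estimate of the mean. This paper asks which estimate should be used.

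Let $X,X_1,\dots,X_n$ be independent with law $P$ on a space $\mathcal X$. Let $\mathcal F$ be a class of real functions with $\operatorname{Var}f(X)\le v$ for all $f\in\mathcal F$, where $v>0$ is known. Write $m_f=\mathbb Ef(X)$, let $f^*$ minimize $m_f$, and put $m^*=m_{f^*}$. The vector $(f(X_1),\dots,f(X_n))$ is denoted by $f(\mathbf X)$ and its average by $P_nf$. The *minimizer* of a mean estimator $\mu:\mathbb R^n\to\mathbb R$ is $\arg\min_f\mu(f(\mathbf X))$. As in [3], we assume that minimizers exist. We also take measurability for granted; it is automatic for countable classes. The letter $L$ denotes universal constants.

The main theorem of [3] concerns nonnegative losses and the estimator of Catoni [5]. For $n$ large enough, with probability at least $1-3\delta$, its minimizer has excess risk at most

$$
12\sqrt{\frac{2v\log(1/\delta)}n}+L\log(2/\delta)\left(\frac{\gamma_2(\mathcal F,d)}{\sqrt n}+\frac{\gamma_1(\mathcal F,D)}n\right).\tag{1}
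$$

Here $\gamma_1,\gamma_2$ are Talagrand's functionals [18], $d$ is the $L_2(P)$ distance and $D$ is the supremum distance. A second theorem in [3] uses instead the $1-\delta/8$ quantile of $\gamma_2(\mathcal F,d_{\mathbb X})$, where $d_{\mathbb X}$ is the $L_2(P_n)$ distance.

Later work separated complexity from confidence. The uniform mean estimators of Lugosi and Mendelson [10], Minsker [14], and Oliveira and Resende [16] led to the excess risk bound

$$
L\left(\mathbb E\sup_{f}|P_nf-m_f|+\sqrt{\frac{v\log(1/\delta)}n}\right);\tag{2}
$$

see [16, Theorem 3.1]. That paper also has a version in which the expectation need not be finite. Minsker and Mathieu [15] prove localized bounds. Bartl and Mendelson [2] and Mendelson [13] reach Gaussian complexities, but their procedures must be given an approximation of the $L_2(P)$ distances. We assume no such information, and our results are not comparable with theirs.

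Our estimator is defined as follows. Given $x\in\mathbb R^n$ and $u>0$, call a distribution $Q$ on $\mathbb R$ *$u$-plausible for $x$* if its variance is at most $v$ and there are $z_i\ge x_i$ and $w_i>0$ such that

$$
Q\ge\frac1n\sum_{i=1}^nw_i\delta_{z_i}\quad\text{as measures},\qquad\prod_{i=1}^nw_i\ge e^{-u}.\tag{3}
$$

Let $\Lambda_u(x)$ be the infimum of the means of these distributions. The variance constraint penalizes a function whose average is low because of large downward fluctuations. The weights discount a few large upward ones.

**Remark (Related ideas).** The estimator is a monotone form of Owen's empirical likelihood bound [17]. Versions with moment constraints are used for heavy-tailed bandits [1]. Van Parys, Mohajerin Esfahani and Kuhn [19] prove a large-deviations optimality of relative entropy balls for decision making, and van Parys and Zwart [20] study optimal estimators of a single heavy-tailed mean. Penalizing the empirical variance appears in [8, 12]. Our comparison of estimators is in the spirit of Buehler's optimal confidence bounds [4], and our concentration argument builds on Marton's coupling [11].

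Section 2 states the results and Section 3 proves them. Section 4 treats chaining bounds, finite classes and an example that separates the method from earlier ones. The coupling is constructed in the Appendix.

## 2. Main results

Throughout, $\delta\in(0,1/3)$, $t=\lceil\log(5/\delta)\rceil$, and $n\ge L_0t$ for a large universal constant $L_0$. We set

$$
\Lambda=\Lambda_{34t},\qquad\widehat f=\arg\min_{f\in\mathcal F}\Lambda(f(\mathbf X)).
$$

For $z\in\mathbb R^n$, let $\bar z$ be its average and $\operatorname{var}(z)=n^{-1}\sum_i(z_i-\bar z)^2$. For $0<V\le\infty$ define

$$
S_V(x)=\min\{\bar z:\ z\ge x\text{ coordinatewise},\ \operatorname{var}(z)\le V\}.
$$

This quantity is nonincreasing in $V$, and $S_V(x)\ge S_\infty(x)=\bar x$.

**Theorem 1.** *Let $r_f\ge0$, $f\in\mathcal F$, be numbers such that*

$$
\mathbb P\left\{m_f-S_{35(v+r_f^2)}(f(\mathbf X))\le r_f\ \text{ for all }f\in\mathcal F\right\}\ge\frac12.\tag{4}
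$$

*Then, with probability at least $1-\delta$,*

$$
m_{\widehat f}-m^*\le r_{\widehat f}+L\sqrt{\frac{(v+r_{\widehat f}^2)\log(1/\delta)}n}.
$$

*The conclusion also holds with $r_f\equiv R$, where $R$ is either the expectation, or the positive part of a median, of $\sup_f(m_f-P_nf)$.*

The procedure does not know the $r_f$. When $R\le\sqrt v$, the bound is $R+L\sqrt{v\log(1/\delta)/n}$. It improves on (2) in three ways:

- The complexity has coefficient one, which is optimal (Section 4.2).
- Only underestimation of the risks counts, and only on half of the samples.
- Condition (4) can hold with $r_f$ much smaller than $R$, because it exploits all truncation levels at once (Section 4.1).

The next result compares $\widehat f$ with other estimators. Call $\mu:\mathbb R^n\to\mathbb R$ *monotone* if it is nondecreasing in each coordinate and $\mu(x+c\mathbf 1)=\mu(x)+c$. The sample mean, Catoni's estimator, trimmed means and median-of-means are monotone for all values of their parameters. The competitor $\mu$ may be designed with full knowledge of $\mathcal F$ and $P$.

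A *companion* of $(\mathcal F,P)$ is a problem with losses $\{f+c_f:f\in\mathcal F\}\cup\{g\}$. Here the $c_f$ are arbitrary constants and $g$ is one further loss, independent of the others, with variance at most $v$. Thus the noise of the class stays fixed while the risks vary. Let $\mathcal E_\gamma(\mu)$ be the supremum, over companions, of the $1-\gamma$ quantile of the excess risk of the minimizer of $\mu$.

**Theorem 2.** *There is a universal constant $L_1$ such that the following holds with $\eta=\delta^{L_1}/n^2$, for every monotone estimator $\mu$.*

*(i) Suppose that*

$$
\mathbb P\Big\{\sup_{f\ne f^*}\big(m_f-\mu(f(\mathbf X))\big)>a\Big\}\le\delta,\qquad
\mathbb P\{\mu(Y_1,\dots,Y_n)>\mathbb EY_1+b\}\le\eta,\tag{5}
$$

*the latter for all i.i.d. $Y_i$ of variance at most $v$. Then, with probability at least $1-3\delta$,*

$$
m_{\widehat f}-m^*\le(a+b)_++9\sqrt{vt/n}.
$$

*(ii) For every finite class $\mathcal F$ and every $P$ satisfying the variance bound,*

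$$
\mathcal E_{3\delta}(\Lambda)\le\mathcal E_{\delta\eta}(\mu)+L\sqrt{\frac{v\log(1/\delta)}n}.
$$

Part (ii) compares actual excess risks, and its constants do not depend on the size of the class. The competitor is evaluated at a higher confidence level, with $\log(1/(\delta\eta))$ of order $\log(n/\delta)$. Procedures that do not minimize a mean estimator, such as tournaments, are not covered.

Like the estimator in (1), $\Lambda$ uses both $v$ and $\delta$. For a bound with coefficient one, either of them suffices, and corrupted data can be allowed. Let $Z_k(x)$ be the set of $z\in\mathbb R^n$ with $z_i\ge x_i$ for all but at most $k$ indices. Define

$$
\Lambda'(x)=\inf\big\{\bar z+184\sqrt{vk/n}:\ 1\le k\le n/40000,\ z\in Z_k(x),\ \operatorname{var}(z)\le2v\big\},
$$

$$
\Lambda''(x)=\inf\big\{\bar z+130\sqrt{206\,t\operatorname{var}(z)/n}:\ z\in Z_{205t}(x)\big\}.
$$

The first does not depend on $\delta$, and the second does not depend on $v$. For a single mean, the possibility of trading one parameter for the other is known from [7].

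**Theorem 3.** *Suppose an adversary who sees the sample replaces at most $t$ observations. Let $r\ge0$. Each of the following holds with probability at least $1-\delta$.*

*(i) If (4) holds with $r_f\equiv r\le\sqrt v$, the minimizer of $\Lambda'$ has excess risk at most $r+L\sqrt{vt/n}$.*

*(ii) If $\mathbb P\{\sup_f(m_f-P_nf)\le r\}\ge1/2$, the minimizer of $\Lambda''$ has excess risk at most $r+L\sqrt{(v+r^2)t/n}$.*

*Both hypotheses refer to the uncorrupted sample.*

The constants $L,L_0,L_1$ are large and have not been optimized. In particular, the numerical constant of the confidence term in Theorem 1 is worse than the one in (1).

## 3. Proofs

We need an upper bound on $\Lambda$ for the single function $f^*$, and a lower bound that is uniform over the class. Theorems 1 and 2 share the upper bound and use different lower bounds.

### 3.1. The estimate of a single mean

**Lemma 4.** *Let $Y_1,\dots,Y_n$ be i.i.d. with mean $m$ and variance $\sigma^2\le v$. With probability at least $1-4e^{-t}$, some $34t$-plausible distribution for $(Y_i)$ has mean at most $m+9\sqrt{vt/n}$.*

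*Proof.* We may assume $m=0$ and $\sigma>0$. For $0<\lambda\le1/2$ put

$$
w_i=\frac1{1-\lambda+\lambda Y_i^2/\sigma^2}\in(0,2],\qquad q=\mathbb Ew_1-1.
$$

Since $\mathbb E(1/w_1)=1$, we have $q=\mathbb E[(1-w_1)^2/w_1]$, and so $\mathbb E(1-w_1)^2\le2q$. Also, $q$ is continuous in $\lambda$ and $q\le2\lambda$. Choose $\lambda$ so that $q=8t/n$ if possible, and take $\lambda=1/2$ otherwise. In both cases $q\le8t/n$ and $\lambda\ge4t/n$.

Let $\theta=\sqrt{t/n}/\sigma$. Then

$$
|w_1Y_1|\le\frac{\sigma}{\sqrt{2\lambda}}\le\frac1\theta,\qquad\mathbb E(w_1Y_1)^2\le4\sigma^2,\qquad\mathbb Ew_1Y_1=\mathbb E(w_1-1)Y_1\le\sigma\sqrt{2q}.
$$

The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$
\mathbb Ee^{(1-w_1)/4}\le1-q/8,\qquad\mathbb Ee^{w_1-1}\le1+3q,\qquad\mathbb Ee^{\theta w_1Y_1}\le1+8t/n.
$$

By Markov's inequality, each of the following fails with probability at most $e^{-t}$:

$$
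\prod_iw_i\ge e^{-t},\quad\sum_i(1-w_i)\le4t-\frac{nq}2,\quad\sum_iw_i\le n+25t,\quad\sum_iw_iY_i\le9\sigma\sqrt{nt}.
$$

Suppose all four hold. The choice of $\lambda$ ensures $4t-nq/2\le8\lambda t$. Since $\lambda w_i(Y_i^2/\sigma^2-1)=1-w_i$, we obtain

$$
\sum_iw_iY_i^2\le\sigma^2\Big(\sum_iw_i+8t\Big)\le\sigma^2W,\qquad W=n+33t.
$$

Let $Q$ put mass $w_i/W$ at each $Y_i$ and its remaining mass at zero. Its second moment is at most $\sigma^2$ and its mean is at most $9\sigma\sqrt{t/n}$. The weights $nw_i/W$ have product at least $e^{-34t}$. ∎

### 3.2. Two deterministic properties of $\Lambda_u$

In this subsection $6u<n$, and $Q$ is $u$-plausible for $x$, with mean $m_Q$ and with $z_i,w_i$ as in (3). Put $\kappa(w)=w-1-\log w\ge0$ and $I=\{i:w_i<1/2\}$. By (3),

$$
\sum_i\kappa(w_i)+\sum_i(1-w_i)\le u,
$$

and both sums are nonnegative. For $w<1/2$ we have $\kappa(w)>1/6$. For $w\ge1/2$ we have $3\kappa(w)\ge(1-w)^2/w$, because the difference vanishes at $1$ and has derivative $(2w-1)(w-1)/w^2$. Hence

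$$
|I|\le6u,\qquad\sum_{i\notin I}\frac{(1-w_i)^2}{w_i}\le3u,\qquad\sum_{i\notin I}(1-w_i)\le u.\tag{6}
$$

**Lemma 5.** *There is $z'\in Z_{\lfloor6u\rfloor}(x)$ with $\operatorname{var}(z')\le2v$ and $\bar z'\le m_Q+4\sqrt{uv/n}$.*

*Proof.* Set $z_i'=z_i$ for $i\notin I$ and $z_i'=m_Q$ for $i\in I$. The variance bound follows from $\sum_iw_i(z_i-m_Q)^2\le nv$. By Cauchy–Schwarz and (6),

$$
\sum_{i\notin I}(1-w_i)(z_i-m_Q)\le\sqrt{3unv}.
$$

The nonnegative measure $\nu=nQ-\sum_{i\notin I}w_i\delta_{z_i}$ has mass at most $u+|I|/2\le4u$. Therefore

$$
\sum_{i\notin I}w_i(z_i-m_Q)=-\int(y-m_Q)\,d\nu(y)\le\sqrt{4unv}.
$$

Add the two inequalities. ∎

**Lemma 6.** *With probability at least $n^{-2}e^{-17u}$, an i.i.d. sample of size $n$ from $Q$ can be rearranged to dominate $x$ coordinatewise.*

*Proof.* Generate each observation by drawing a label. Label $i$ has probability $w_i/n$ and produces $z_i$, and one extra label accounts for the rest of $Q$.

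Let $N=n-|I|$, and number the indices outside $I$ so that $z_1\ge\dots\ge z_N$. Let $G$ be the set of sequences in $\{1,\dots,N\}^N$ whose $i$th smallest entry is at most $i$, for every $i$. These are the parking functions, and $|G|=(N+1)^{N-1}$ by [9].

Domination occurs if each label of $I$ is drawn exactly once and the other $N$ labels form a sequence in $G$. This has probability

$$
\frac{n!}{N!\,n^n}\prod_{i\in I}w_i\ \sum_{l\in G}\prod_{j=1}^Nw_{l_j}.\tag{7}
$$

By (6) and the identity $1/w=1+(1-w)+(1-w)^2/w$, we have $\sum_{i\notin I}1/w_i\le N+4u$. Cauchy–Schwarz then gives

$$
\sum_{l\in G}\prod_jw_{l_j}\ge\frac{|G|^2}{(N+4u)^N}\ge N^{N-2}e^{-4u}.
$$

Next, $\prod_{i\in I}w_i\ge e^{-u-|I|}$, since $-\log w\le\kappa(w)+1$. Finally, $n!/n^n\ge e^{-|I|}N!/N^N$, since successive terms of $j!/j^j$ have ratio at least $1/e$. So (7) is at least $N^{-2}e^{-5u-2|I|}\ge n^{-2}e^{-17u}$. ∎

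### 3.3. A uniform lower bound

The next proposition passes from probability $1/2$ to probability $1-e^{-k}$ without multiplying $r_f$ by a constant. If some function looks too good on a rare set of samples, the coupling of the Appendix makes it look almost as good on a typical sample.

**Proposition 7.** *Let $1\le k\le n/130^2$ be an integer and let $v\le V\le\infty$. Suppose that, with probability at least $1/2$,*

$$
S_{35(V+r_f^2)}(f(\mathbf X))\ge m_f-r_f\quad\text{for all }f\in\mathcal F.\tag{8}
$$

*Then, with probability at least $1-e^{-k}$, all $f\in\mathcal F$ and all $z\in Z_k(f(\mathbf X))$ with $\operatorname{var}(z)\le2V$ satisfy*

$$
\bar z\ge m_f-r_f-130\,s\sqrt{k/n},\qquad s^2=r_f^2+\max\{v,\operatorname{var}(z)/2\}.\tag{9}
$$

*For $V=v$, the conclusion also holds, without (8), when $r_f\equiv\mathbb E\sup_g(m_g-P_ng)<\infty$.*

*Proof.* Put $\varepsilon=130\sqrt{k/n}\le1$. Suppose that the set $B$ of samples on which the conclusion fails has probability greater than $e^{-k}$. Draw $\mathbf X'$ from $P^n(\cdot\mid B)$ and choose $f,z$ violating (9). Choose a set $I$ of exactly $k$ indices outside which $z_i\ge f(X_i')$.

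After adding a positive constant to $z$, we may assume that $\bar z=m_f-r_f-\varepsilon s$. Then

$$
\frac1n\sum_i(z_i-m_f)^2\le2s^2+(2s)^2=6s^2.
$$

Apply Lemma 10 with $a_i=|z_i-m_f|/(\sqrt6s)$ and $\beta=|f-m_f|/s$. It gives $\mathbf Y\sim P^n$, a permutation $\pi$ and a set $J$. Define $z_j'=z_{\pi_j}$ for $j\notin J$ and $z_j'=f(Y_j)$ for $j\in J$. Then $z'\ge f(\mathbf Y)$, and

$$
\mathbb E\frac{|\bar z'-\bar z|}s\le\frac1n\mathbb E\sum_{j\in J}\big(\sqrt6\,a_{\pi_j}+\beta(Y_j)\big)\le26\sqrt{\frac kn}=\frac\varepsilon5,
$$

$$
\mathbb E\frac{\operatorname{var}(z')}{s^2}\le6+\frac1n\mathbb E\sum_{j\in J}\beta(Y_j)^2\le7.
$$

By Markov's inequality, with probability at least $3/5$ we have both $\bar z'<m_f-r_f$ and $\operatorname{var}(z')\le35s^2\le35(V+r_f^2)$. On this event (8) fails for $\mathbf Y$. This is a contradiction, because $\mathbf Y$ has law $P^n$.

For the last assertion, write $R$ for the expectation. Now $s^2=v+R^2$ is nonrandom, and the same construction gives the contradiction $R\ge\mathbb E(m_f-\bar z')\ge R+4\varepsilon s/5$. ∎

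### 3.4. Bounding the excess risk

*Proof of Theorem 1.* Apply Proposition 7 with $V=v$ and $k=204t$, and Lemma 5 with $u=34t$. With probability at least $1-e^{-t}$,

$$
\Lambda(f(\mathbf X))\ge m_f-r_f-L\sqrt{(v+r_f^2)t/n}\quad\text{for all }f.\tag{10}
$$

By Lemma 4, with probability at least $1-4e^{-t}$,

$$
\Lambda(\widehat f(\mathbf X))\le\Lambda(f^*(\mathbf X))\le m^*+9\sqrt{vt/n}.\tag{11}
$$

Combine the two, using $5e^{-t}\le\delta$ and $t\le L\log(1/\delta)$. The positive part of a median satisfies (4) because $S_V(x)\ge\bar x$. The expectation is covered by the last assertion of Proposition 7. ∎

*Proof of Theorem 2.* (i) Let $\widetilde\mu(x)$ be the lower median of the values of $\mu$ at the $n!$ rearrangements of $x$. This estimator is monotone and symmetric. If either event in (5) occurs for $\widetilde\mu$, it occurs for $\mu$ on at least half of the rearrangements of the sample. By exchangeability and Markov's inequality, $\widetilde\mu$ satisfies (5) with $2\delta$ and $2\eta$.

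Let $u=34t$ and choose $L_1$ so that $2\eta<n^{-2}e^{-17u}$. If $Q$ is $u$-plausible for $x$, Lemma 6 shows that some outcome $y$ of $Q^n$ dominates $x$ after rearrangement and also satisfies $\widetilde\mu(y)\le m_Q+b$. Thus $\widetilde\mu(x)\le m_Q+b$. Taking the infimum over $Q$,

$$
\widetilde\mu(x)\le\Lambda(x)+b\quad\text{for every }x\in\mathbb R^n.\tag{12}
$$

With probability at least $1-2\delta$, therefore, $\Lambda(f(\mathbf X))\ge m_f-a-b$ for all $f\ne f^*$. Now use (11).

(ii) Let $a$ and $b$ be the smallest numbers satisfying (5), with the supremum taken over all of $\mathcal F$; possibly $b=\infty$. They are unaffected by the shifts $c_f$.

In any companion, (12) shows that, with probability at least $1-2\delta$, $\Lambda$ underestimates the risk of no $f+c_f$ by more than $a+b$. For the additional loss $g$, apply (10) to the class $\{g\}$ with $r_g=\sqrt{2v/n}$, which satisfies (4) by Chebyshev's inequality. Together with (11), this yields

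$$
\mathcal E_{3\delta}(\Lambda)\le(a+b)_++L\sqrt{vt/n}.
$$

Conversely, let $a'<a$ and $b'<b$ with $a'+b'>0$. Take $c_f=-m_f$. Choose $g$ so that $\mu$ overestimates its mean by more than $b'$ with probability greater than $\eta$, and shift it to have mean $-a'-b'$. By independence, with probability greater than $\delta\eta$, the estimate for $g$ exceeds $-a'$ while the estimate for some $f-m_f$ is below $-a'$. The minimizer of $\mu$ then has excess risk $a'+b'$. Hence $\mathcal E_{\delta\eta}(\mu)\ge(a+b)_+$. ∎

*Proof of Theorem 3.* If $x$ and $x'$ differ in at most $t$ coordinates, then $Z_k(x)\subset Z_{k+t}(x')$.

By Lemmas 4 and 5, with probability at least $1-4e^{-t}$ there is $z\in Z_{204t}(f^*(\mathbf X))$ with $\operatorname{var}(z)\le2v$ and $\bar z\le m^*+33\sqrt{vt/n}$. On the corrupted sample, both estimates for $f^*$ are then at most $m^*+L\sqrt{vt/n}$.

For (i), apply Proposition 7 with $V=v$ at all levels $k+t$, $1\le k\le n/40000$. The failure probabilities sum to at most $e^{-t}$. Since $130\sqrt2\le184$, the value of $\Lambda'$ at every $f$ is at least $m_f-r-184\sqrt{vt/n}$.

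For (ii), apply it with $V=\infty$ and $k=206t$. Since $s\le\sqrt{v+r^2}+\sqrt{\operatorname{var}(z)}$, the value of $\Lambda''$ at every $f$ is at least $m_f-r-L\sqrt{(v+r^2)t/n}$.

In each case, compare the minimizer with $f^*$. ∎

## 4. Applications

### 4.1. Chaining and truncation

We first recover both theorems of [3], with no dependence on $\delta$ in the complexity term.

**Corollary 8.** *Let $\Gamma$ satisfy $\mathbb P\{\gamma_2(\mathcal F,d_{\mathbb X})>\Gamma\}\le1/24$. With probability at least $1-\delta$,*

$$
m_{\widehat f}-m^*\le L\min\left\{\frac{\gamma_2(\mathcal F,d)}{\sqrt n}+\frac{\gamma_1(\mathcal F,D)}n,\ \frac\Gamma{\sqrt n}\right\}+L\sqrt{\frac{v\log(1/\delta)}n}.
$$

*Proof.* We use the generic chaining bound [18]. If a process satisfies

$$
\mathbb P\{|\xi_f-\xi_g|>y\}\le2\exp\big(-\min\{y^2/d_2(f,g)^2,\ y/d_1(f,g)\}\big)
$$

for all $f,g$ and $y>0$, then $\mathbb E\sup_f|\xi_f-\xi_{f^*}|\le L(\gamma_2(\mathcal F,d_2)+\gamma_1(\mathcal F,d_1))$. With Bernstein's inequality, this bounds $\mathbb E\sup_f(m_f-P_nf)$ by $L$ times the first expression in the minimum.

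For the second expression, let $\epsilon_i$ be independent random signs and put $H=\sup_f|n^{-1}\sum_i\epsilon_i(f-f^*)(X_i)|$. Chaining conditionally on the sample, followed by Markov's inequality, gives $\mathbb P\{H>L\Gamma/\sqrt n\}\le1/16$. Since $\operatorname{Var}(f-f^*)\le4v$, the symmetrization inequality for probabilities gives

$$
\mathbb P\Big\{\sup_f|(P-P_n)(f-f^*)|>2y+\sqrt{8v/n}\Big\}\le4\,\mathbb P\{H>y\}.
$$

Also $m^*-P_nf^*\le2\sqrt{v/n}$ with probability at least $3/4$. So $\sup_f(m_f-P_nf)$ has a median at most $L(\Gamma+\sqrt v)/\sqrt n$. Apply Theorem 1. ∎

Condition (4) also selects the best truncation level. Let $h_f^M$ be $m_f-f$ clipped to $[-M,M]$.

**Corollary 9.** *Let $M>0$, and let $R_M\ge0$ satisfy $\mathbb P\{\sup_f(P_n-P)h_f^M\le R_M\}\ge1/2$. If $r=R_M+19v/M\le\sqrt v$, then (4) holds with $r_f\equiv r$.*

*Proof.* Suppose the inequality in (4) fails for $f$. After an upward shift, there is $z\ge f(\mathbf X)$ with $\bar z=m_f-r$ and $\operatorname{var}(z)\le70v$. The numbers $y_i=m_f-z_i$ have average $r$ and mean square at most $71v$. Moreover, $h_f^M(X_i)\ge y_i-y_i^2/(4M)$ and $Ph_f^M\le v/(4M)$. Hence $(P_n-P)h_f^M\ge r-18v/M>R_M$. ∎

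### 4.2. Finite classes

To apply Theorem 2, it suffices to exhibit one good competitor. Define

$$
\psi(y)=\max\{y-y^2/6,\,-\log4\}\ \ (y\le3),\qquad\psi(y)=3/2\ \ (y>3).
$$

This function is nondecreasing, $|\psi(y)|\le\min\{3/2,2|y|\}$, and

$$
y-y^2/6\le\psi(y)\le\log(1+y+y^2/3).\tag{13}
$$

The inequality between the outer terms is due to Delyon [6]. It holds because their difference vanishes at zero and has derivative $y^3/(9+9y+3y^2)$. The bound for $\psi$ then follows since $1+y+y^2/3\ge1/4$.

For $0<\alpha\le1/\sqrt v$, consider the monotone estimator

$$
\mu_\alpha(x)=\inf\Big\{\theta:\ \frac1n\sum_i\psi(\alpha(\theta-x_i))>-\frac{\alpha^2v}6\Big\}.
$$

Let $Y$ have variance at most $v$ and take $\theta=\mathbb EY+b$ with $0<b\le\sqrt v$. Then $\psi(\alpha(\theta-Y))$ has mean at least $\alpha b/2-\alpha^2v/6$ and second moment at most $8\alpha^2v$. By Bernstein's inequality, the second condition in (5) holds with

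$$
b=L\left(\sqrt{\frac{v\log(n/\delta)}n}+\frac{\log(n/\delta)}{n\alpha}\right),\tag{14}
$$

provided this is at most $\sqrt v$. The upper bound in (13) and Markov's inequality give

$$
\mathbb P\{\mu_\alpha(f(\mathbf X))<m_f-a\}\le\exp\left(-n\Big(\alpha a-\frac{\alpha^2v}2-\frac{\alpha^2a^2}3\Big)\right).
$$

Now let $|\mathcal F|=N$, with $\log(n/\delta)=o(\log N)$ and $\log N=o(n)$. Take $\alpha=a/v$ and use the union bound. Theorem 2(i) yields, with probability at least $1-3\delta$,

$$
m_{\widehat f}-m^*\le(1+o(1))\sqrt{\frac{2v\log N}n}.\tag{15}
$$

This is half the bound for finite classes in [3], and $\Lambda$ is not tuned to $N$.

No procedure does better. Take $N$ independent Gaussian losses of variance $v$. Give one of them, chosen uniformly at random, mean $-c\sqrt{2v\log N/n}$ with $0<c<1$, and give the others mean zero. The most probable location of the best loss is that of the smallest sample mean, and this guess is correct with probability tending to zero. Since $\mathbb E\sup_f(m_f-P_nf)\le\sqrt{2v\log N/n}$ here, the coefficient one is optimal both in (15) and in Theorem 1.

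### 4.3. A problem where tuning does not help

Let $X=(\epsilon,U)$, where $\epsilon$ is a random sign and $U$ is independent and uniform on $[0,1]$. Put $k=\lceil\sqrt n\rceil$, $p=k/(4n)$ and $\Delta=\sqrt p/2\ge n^{-1/4}/4$. The class consists of

$$
f^*(X)=\Delta-\frac{\mathbf 1\{U\le p\}}{\sqrt p},\qquad f_{A,M}(X)=\epsilon-M\mathbf 1\{U\in A\}\quad(|A|\le k,\ M>0).
$$

All variances are at most $v=1$. The risk of $f^*$ is $-\Delta$, and every other risk is zero.

Catoni's estimate of $f_{A,M}$ can be made arbitrarily negative, because the influence function used in [3] is unbounded. The same is true of a trimmed mean that removes fewer than $k$ points from each side, and of median-of-means with at most $k$ blocks.

With more trimming or more blocks, the estimate for $f^*$ equals $\Delta$ whenever fewer than $k/2$ of the $U_i$ lie in $[0,p]$. This event has probability $1-o(1)$. By symmetry, the estimate for $f_{\varnothing,M}$ is nonpositive with probability at least $1/2$. Thus each of these minimizers, for every value of its parameter, has excess risk $\Delta$ with probability at least $1/2-o(1)$.

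Now apply Theorem 2(i) to $\mu_{1/2}$. For $0<a\le1$, almost surely and for all $A,M$,

$$
\frac1n\sum_i\psi\Big(\frac{-a-f_{A,M}(X_i)}2\Big)\le-\frac a2-\frac1{24}+|\bar\epsilon|+\frac{3k}n.
$$

Indeed, $\psi(y)=y-y^2/6$ on $[-1,1/2]$, and each of the at most $k$ points in $A$ raises one term by less than $3$. By Hoeffding's inequality, the first condition in (5) holds with $a=L\sqrt{\log(1/\delta)/n}$. With (14), the excess risk of $\widehat f$ is at most $L\sqrt{\log(n/\delta)/n}$ with probability at least $1-3\delta$. In particular, $\widehat f=f^*$ with that probability once $\log(n/\delta)\le\sqrt n/L$.

## Appendix

### A.1. A coupling with deletions

We use the sequential maximal coupling of Marton [11]. Two additional features are needed. First, the newly drawn points are controlled by a second moment under $P$. Second, $k$ coordinates chosen after seeing the sample can be discarded without a factor $\log(n/k)$.

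**Lemma 10.** *Let $1\le k\le n/2$, let $P^n(B)\ge e^{-k}$, and let $\mathbf X'$ have law $P^n(\cdot\mid B)$. Suppose $\mathbf X'$ determines a set $I$ of $k$ indices, numbers $a_i\ge0$ with $\sum_ia_i^2\le n$, and a function $\beta\ge0$ with $\int\beta^2dP\le1$. Then one can construct $\mathbf Y\sim P^n$, a permutation $\pi$ and an index set $J$ such that $\pi_j\notin I$ and $Y_j=X'_{\pi_j}$ for all $j\notin J$, and*

$$
\mathbb E\sum_{j\in J}a_{\pi_j}\le8\sqrt{nk},\qquad\mathbb E\sum_{j\in J}\beta(Y_j)\le6\sqrt{nk},\qquad\mathbb E\sum_{j\in J}\beta(Y_j)^2\le n.
$$

*Proof.* Put $N=n-k$. Let $\pi_1,\dots,\pi_N$ list the complement of $I$ in uniformly random order, and let $\pi_{N+1},\dots,\pi_n$ list $I$. Write $U_j=X'_{\pi_j}$ for $j\le N$.

*Entropy.* Summing over the possible values of $\pi_1,\dots,\pi_j$ shows that the density of $(U_1,\dots,U_j)$ with respect to $P^j$ is at most

$$
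e^k\,\frac{n(n-1)\cdots(n-j+1)}{N(N-1)\cdots(N-j+1)}=e^k\,\frac{\binom nk}{\binom{n-j}k}\le e^k\Big(\frac{en}{n-j}\Big)^k.
$$

Let $\rho_j$ be the conditional $P$-density of $U_j$ given $U_1,\dots,U_{j-1}$, and let $d_j=\mathbb E\int\rho_j\log\rho_j\,dP$. The chain rule for relative entropy gives

$$
d_1+\dots+d_j\le k\Big(2+\log\frac n{n-j}\Big).
$$

Set $\omega_j=\sqrt{(N-j+1)/N}$ for $j\le N+1$. For $j\le N$ we have $n/(n-j)\le2/\omega_j^2$. Summation by parts yields

$$
\sum_{j\le N}\omega_jd_j\le k\sum_{j\le N}(\omega_j-\omega_{j+1})\Big(2+\log2+2\log\frac1{\omega_j}\Big)\le5k,
$$

where we used $\int_0^1\log(1/y)\,dy=1$. Since $\sum_{j\le N}1/\omega_j\le2N$, Cauchy–Schwarz gives

$$
\sum_{j\le N}\sqrt{2d_j}\le\sqrt{20nk}.\tag{16}
$$

*Construction.* For $j\le N$ define

$$
p_j=\big(1-1/\rho_j(U_j)\big)_+,\qquad\tau_j=\int(1-\rho_j)_+\,dP=\mathbb E[p_j\mid U_1,\dots,U_{j-1}].
$$

Given $(\mathbf X',\pi)$, treat the indices $j\le N$ independently. With probability $1-p_j$, set $Y_j=U_j$. Otherwise put $j$ in $J$ and draw $Y_j$ from the density $(1-\rho_j)_+/\tau_j$. Put every $j>N$ in $J$ and draw $Y_j$ independently from $P$.

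For $j\le N$, the variables $Y_1,\dots,Y_{j-1}$ depend only on $U_1,\dots,U_{j-1}$ and on independent randomness. Given all of these, $Y_j$ has density $\min(\rho_j,1)+(1-\rho_j)_+=1$. Hence $\mathbf Y\sim P^n$.

*Estimates.* The inequality $y\log y-y+1\ge(y-1)^2/(2\max\{y,1\})$ implies

$$
\mathbb Ep_j^2\le2d_j,\qquad\mathbb E\int(1-\rho_j)_+^2\,dP\le2d_j.
$$

The random order gives $\mathbb Ea_{\pi_j}^2\le n/N\le2$. Thus for $j\le N$, with the convention $0/0=0$,

$$
\mathbb E\,\mathbf 1\{j\in J\}\,a_{\pi_j}=\mathbb E\,p_ja_{\pi_j}\le\sqrt2\sqrt{2d_j},
$$

$$
\mathbb E\,\mathbf 1\{j\in J\}\,\beta(Y_j)\le\mathbb E\Big[\frac{p_j}{\tau_j}\big\|(1-\rho_j)_+\big\|_{L_2(P)}\Big]\le\sqrt{2d_j},
$$

$$
\mathbb E\,\mathbf 1\{j\in J\}\,\beta(Y_j)^2\le\mathbb E\frac{p_j}{\tau_j}\le1.
$$

The indices $j>N$ contribute at most $\sqrt{nk}$, $k$ and $k$ to the three sums, respectively. Summing over $j$ and using (16) finishes the proof. ∎
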